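# Generic dual solvability in linear semi-infinite programming with a fixed feasible set

Claude

*Autonomous unpublished manuscript*

Goberna and Todorov proved that most bounded continuous linear semi-infinite programming (LSIP) problems are primal and dual solvable. We determine how much of this theorem survives when the perturbations must preserve the feasible set $F\subset\mathbb R^n$ and the objective. Let the index set $T$ be an infinite compact Hausdorff space, and let the objective be bounded below and non-constant on $F$. The continuous representations of $F$ whose Haar dual is solvable are always dense. They contain an open dense set if and only if two conditions hold: $F$ has interior points or the isolated points of $T$ are dense; and $F$ is nearly polyhedral (in a sense defined below) or the derived set of $T$ is perfect. We also characterize when they form a meagre set. For $T=[0,1]$ this happens whenever $F$ has empty interior, even if $F$ is a segment. Up to homeomorphism, exactly one infinite compact subset of the real line gives generic solvability for every $F$. For bounded coefficients we compute the characteristic cone of a Baire-typical representation, and exhibit a problem in three variables whose typical representation has duality gap 1.

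## 1 Introduction

Let $n\ge2$ and, except in Section 5, let $T$ be an infinite compact Hausdorff space. A *system* is a continuous map $\sigma=(a,b):T\to\mathbb R^{n+1}$, and its values $\sigma_t=(a_t,b_t)$ are its *rows*. A system and an objective $c\in\mathbb R^n$ determine the LSIP problem

$$P:\quad \operatorname{Min}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ \ t\in T,$$

and its Haar dual

$$D:\quad \operatorname{Max}\ \sum_{t\in T}\lambda_tb_t\quad\text{s.t.}\quad\sum_{t\in T}\lambda_ta_t=c,\ \ \lambda\in\mathbb R_+^{(T)},$$

where $\mathbb R_+^{(T)}$ is the cone of non-negative functions on $T$ with finite support. Systems are compared in the uniform norm. As in [9], a property is *generic* in a space if it holds on an open dense subset. It is *typical* if it holds on a residual subset, i.e., outside a meagre set.

Generic results in continuous LSIP go back to Todorov [15]. Building on their study of the duality states [10], Goberna and Todorov [9, Corollary 3.4] proved that, among the pairs $(\sigma,c)$ for which $P$ or $D$ has finite value, both problems generically have non-empty bounded optimal sets. The underlying partitions were later refined in [1], and were studied for arbitrary coefficients in [12] and for bounded ones in [2]. In finite-dimensional conic programming, the Slater condition and the closedness of the relevant cones are also known to be generic [3, 6]. In all these results the feasible set is allowed to move.

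Dual solvability, however, depends on how the feasible set is written. Charnes, Cooper and Kortanek [5] showed that duality gaps can be removed by passing to an equivalent system, which need not be close to the given one or have the same index set. Example 4.3 of [9] combines both points of view for one problem with bounded data: it repairs an unsolvable dual by small perturbations which keep the feasible set and the objective. This suggests a natural improvement of the theorem of [9]. Is dual solvability still generic when the primal problem is fixed and only its representation is perturbed? Primal solvability is then unaffected by the perturbations, so only the dual is at issue. As far as we know, this question has not been considered before.

We answer it for every $T$, every non-empty closed convex set $F$, and every objective which is bounded below and non-constant on $F$. Section 3 shows that the repair made in [9, Example 4.3] is always possible for continuous data. It also shows that a typical representation is of one of two opposite kinds: its dual is solvable either for all such objectives or for none. In the second case, almost optimal multipliers typically grow faster than any prescribed rate along a subsequence. Section 4 determines when the first kind is dense and when it does not occur at all. Section 5 treats the same question for bounded data, where the answer is different.

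## 2 Preliminaries

For $X\subset\mathbb R^p$ we write $\operatorname{conv}X$ for the convex hull and $\operatorname{cone}X$ for the convex cone generated by $X\cup\{0\}$. If $X$ is convex, $\operatorname{ri}X$ is its relative interior and $\operatorname{ext}X$ is its set of extreme points. The closure, the set of accumulation points and the set of isolated points of a set $X$ are $\operatorname{cl}X$, $\operatorname{acc}X$ and $\operatorname{iso}X$. A compact set is *perfect* if it has no isolated points. Note that $\operatorname{acc}T$ is non-empty and compact, and that a closed subset of $T$ disjoint from it is finite. Vectors carry the Euclidean norm.

The first lemma supplies the functions used in the perturbations. Part (i) is a variant of [9, Lemma 2.1].

**LEMMA 2.1** *(i) If $W\subset T$ is open and infinite, there are points $t_j\in W$ and continuous functions $\varphi_j:T\to[0,1]$, $j\in\mathbb N$, such that $\varphi_j(t_j)=1$ and the sets $\{\varphi_j>0\}$ are pairwise disjoint subsets of $W$. In particular, $\sum_j\varphi_jy_j$ is continuous whenever $y_j\to0$ in $\mathbb R^p$.*

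*(ii) Suppose that $\operatorname{acc}T$ is perfect and meets the open set $W$. For every non-empty compact convex set $B\subset\mathbb R^p$ there are a compact set $X\subset W$ and a continuous map $h:T\to B$ with $h(X)=B$.*

*(iii) If $X\subset T$ is closed and $g:X\to\mathbb R^p$ is continuous, then $\operatorname{acc}g(X)\subset g(X\cap\operatorname{acc}T)$.*

*Proof* (i) By Urysohn's lemma it suffices to find infinitely many disjoint non-empty open subsets of $W$. This is clear if $W\subset\operatorname{iso}T$. Otherwise, separate a non-isolated point $t\in W$ from another point of $W$ by disjoint open subsets of $W$, and repeat inside the one containing $t$. The series converges uniformly because at most one term is non-zero at each point.

(ii) Choose an open set $V$ meeting $\operatorname{acc}T$ with $\operatorname{cl}V\subset W$. Then $X:=\operatorname{cl}(V\cap\operatorname{acc}T)$ is perfect. Every non-empty perfect compact Hausdorff space maps continuously onto $[0,1]$ (see [14]). Extend such a map from $X$ to $T$ by Tietze's theorem, and compose it with a Peano curve onto $B$.

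(iii) If the points $g(t_j)$ are distinct and converge to $y$, then $g(t)=y$ for any accumulation point $t$ of $\{t_j\}$. □

From now on $F\subset\mathbb R^n$ is a non-empty closed convex set, and $\mathcal R$ is the space of systems whose solution set is $F$. Put $e:=(0_n,-1)$ and

$$N(\sigma):=\operatorname{cone}\sigma(T),\qquad K(\sigma):=N(\sigma)+\mathbb R_+e,\qquad C:=\{(u,\beta)\mid u'x\ge\beta\ \ \forall x\in F\}.$$

Here $K(\sigma)$ is the *characteristic cone* of $\sigma$. The non-homogeneous Farkas lemma [8] and the separation theorem give

$$\sigma\in\mathcal R\iff\operatorname{cl}K(\sigma)=C.\tag{1}$$

Hence $\operatorname{ri}C\subset K(\sigma)\subset C$ for $\sigma\in\mathcal R$. If $K(\sigma)=C$, then $\sigma$ is called *Farkas–Minkowski* (FM).

Let $v(c):=\inf_{x\in F}c'x$. For $\sigma\in\mathcal R$, the optimal value of $D$ is

$$v^D(\sigma,c)=\sup\{\alpha\mid(c,\alpha)\in K(\sigma)\}\le v(c).\tag{2}$$

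If $v(c)$ is finite, we put $\hat c:=(c,v(c))\in C$. *Strong duality* means that $D$ attains the value $v(c)$, and it is equivalent to $\hat c\in K(\sigma)$. Thus FM systems have strong duality whenever $v(c)$ is finite (cf. [7, 8]).

We call $c$ *non-trivial* if $c'x$ is bounded below and non-constant on $F$. Such objectives exist unless $F$ is an affine manifold. We write

$$\mathcal S_c:=\{\sigma\in\mathcal R\mid D\text{ has an optimal solution}\}.$$

Next we decompose $C$. Its lineality space $L:=C\cap(-C)$ consists of the equations valid on $F$, and has dimension $k:=n-\dim F$. Fix $\bar x\in\operatorname{ri}F$ and define the linear functional $s(u,\beta):=u'\bar x-\beta$. An affine function which is non-negative on $F$ and vanishes at $\bar x$ vanishes on $F$. So $s=0$ on $L$ and $s>0$ on $C\setminus L$; also $s(e)=1$. Consequently

$$B:=\{z\in C\cap L^\perp\mid s(z)=1\}$$

is a non-empty compact convex set. Each $z\in C\setminus L$ can be written as

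$$z=\ell(z)+s(z)\,q(z),$$

where $\ell$ is the orthogonal projection onto $L$ and $q:C\setminus L\to B$ is continuous. We have

$$C=L+\operatorname{cone}B,\qquad\operatorname{ri}C=q^{-1}(\operatorname{ri}B).$$

The set $L\cup\operatorname{ri}C$ is a convex cone. If $c$ is non-trivial, then

$$\hat c\notin L\cup\operatorname{ri}C,\tag{3}$$

because $c'x$ is not constant on $F$ and $\hat c-\eta e\notin C$ for $\eta>0$. We fix a point $w\in\operatorname{ri}B$.

Let $E:=\operatorname{cl}\operatorname{ext}B$. Up to homeomorphism, $E$ is the closure of the set of extreme directions of $C/L$, so it does not depend on $\bar x$. We say that $F$ is *nearly polyhedral* if $E$ has at most one accumulation point. Polyhedra are nearly polyhedral, since $E$ is then finite. The unit ball is not, since $E$ is then a sphere.

For a map $\sigma:T\to C$ we put

$$T_\sigma:=\sigma^{-1}(L),\qquad Y_\sigma:=\{q(\sigma_t)\mid t\notin T_\sigma\}\cup\{q(e)\}.$$

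**LEMMA 2.2** *(i) $\mathcal R$ is completely metrizable, and so it is a Baire space.*

*(ii) Let $\sigma$ be a system with values in $C$ and $L\subset N(\sigma)$. Then $Y_\sigma\subset K(\sigma)$. If $E\subset\operatorname{cl}Y_\sigma$, then $\sigma\in\mathcal R$. If $\operatorname{ext}B\subset Y_\sigma$, then $\sigma$ is FM.*

*(iii) If $\sigma\in\mathcal R$ is FM, then $\operatorname{cone}\sigma(T_\sigma)=L$ and $\operatorname{ext}B\subset Y_\sigma$.*

*Proof* (i) The systems with values in $C$ form a complete metric space. By (1), $\mathcal R$ is the subset where $\operatorname{dist}(z,K(\sigma))=0$ for all $z$ in a countable dense subset of $C$. Each of these distances is an infimum of continuous functions of $\sigma$. Hence $\mathcal R$ is a $G_\delta$ set.

(ii) Since $L\subset K(\sigma)$, we have $q(z)=(z-\ell(z))/s(z)\in K(\sigma)$ for all $z\in K(\sigma)\setminus L$. Now use (1) and $B=\operatorname{conv}\operatorname{ext}B$.

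(iii) Write $z\in C$ as $\sum_i\mu_iz_i$ with $\mu_i>0$ and $z_i\in\sigma(T)\cup\{e\}$. If $z\in L$, applying $s$ shows that all $z_i$ belong to $L$. If $z\in\operatorname{ext}B$, projecting onto $L^\perp$ gives the convex combination $z=\sum_{z_i\notin L}\mu_is(z_i)q(z_i)$. So $z=q(z_i)$ for some $i$. □

Two classes of representations will be central:

$$\mathcal G:=\{\sigma\in\mathcal R\mid\sigma(\operatorname{acc}T)\cap L=\emptyset\},\qquad\mathcal H:=\{\sigma\in\mathcal R\mid\sigma(T)\subset L\cup\operatorname{ri}C\}.$$

Thus $\sigma\in\mathcal G$ if and only if some feasible point satisfies strictly all the constraints with non-isolated index. This is a version of the classical refined Slater condition, in which finitely many affine constraints are exempt from strictness. It is no surprise that it implies the FM property. We need the following more precise statement, whose proof is in the spirit of facial reduction [4].

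**LEMMA 2.3** *Let $\sigma\in\mathcal R$.*

*(i) If $\sigma\in\mathcal G$, then $\sigma$ is FM, $T_\sigma$ is a finite set of isolated points, $\operatorname{cone}\sigma(T_\sigma)=L$ and $E\subset Y_\sigma$.*

*(ii) If $\sigma\notin\mathcal G$, there is $\bar t\in\operatorname{acc}T$ with $-\sigma_{\bar t}\in N(\sigma)$.*

*Proof* Put $K:=K(\sigma)$, $L_0:=K\cap(-K)\subset L$ and $T_0:=\sigma^{-1}(L_0)$.

Suppose first that $T_0$ contains a point $\bar t\in\operatorname{acc}T$. Then $\sigma\notin\mathcal G$. Moreover, $-\sigma_{\bar t}=y+\mu e$ with $y\in N(\sigma)$ and $\mu\ge0$, and applying $s$ gives $\mu=0$.

Otherwise $T_0$ is a finite set of isolated points. The orthogonal projection $X$ of $\sigma(T\setminus T_0)\cup\{e\}$ onto $L_0^\perp$ is then compact. A convex combination of elements of $K\setminus L_0$ cannot belong to $L_0$, so $0\notin\operatorname{conv}X$. Therefore $\operatorname{cone}X$ is closed, and so is $K=L_0+\operatorname{cone}X$. It follows that $K=C$, $L_0=L$, $T_\sigma=T_0$ and $\sigma\in\mathcal G$. Since $Y_\sigma$ is compact, Lemma 2.2(iii) gives the remaining assertions of (i). □

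## 3 The two typical classes of representations

The basic construction has two steps. First we relax all the inequalities slightly, while keeping the equations of $F$. Then we restore the inequalities by adding very small multiples of them to rows which are equations.

**LEMMA 3.1** *Let $\sigma$ be a system with values in $C$, and let $\bar t\in\operatorname{acc}T$ satisfy $-\sigma_{\bar t}\in N(\sigma)$. Arbitrarily close to $\sigma$ there is a system $\tau$ such that*

$$\operatorname{cone}\tau(S)=L,\qquad\tau(U)\subset L,\qquad\tau(T)\subset L+\operatorname{cone}B_0\tag{4}$$

*for some finite set $S\subset T$, some open neighbourhood $U$ of $\bar t$ and some compact convex set $B_0\subset\operatorname{ri}B$.*

*Proof* Let $0<\delta<1$, $B_0:=(1-\delta)B+\delta w$ and $U:=\{t\mid s(\sigma_t)<\delta\}$. Since $\sigma_{\bar t}\in L$, we have $\bar t\in U$. Define

$$\rho_t:=\ell(\sigma_t)+\max\{s(\sigma_t)-\delta,0\}\,\big((1-\delta)q(\sigma_t)+\delta w\big),$$

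where the second term is zero on $U$. The map $\rho$ is continuous, agrees with $\sigma$ on $T_\sigma$, and satisfies the last two conditions in (4). Since $B$ and $s\circ\sigma$ are bounded, $\|\rho-\sigma\|=O(\delta)$.

Write $-\sigma_{\bar t}=\sum_{t\in S_0}\mu_t\sigma_t$, with $S_0$ finite (possibly empty) and $\mu_t>0$. Applying $s$ gives $S_0\subset T_\sigma$. Apply Lemma 2.1(i) to the infinite open set

$$W:=\{t\in U\mid\|\rho_t-\sigma_{\bar t}\|<\delta\}\setminus S_0.$$

Let $u_1,\dots,u_{2k}$ be the vectors of an orthonormal basis of $L$ and their opposites, and put

$$\tau:=\rho+\sum_{j=1}^{2k}\varphi_j\,(\sigma_{\bar t}+\delta u_j-\rho_{t_j}).$$

The added term takes values in $L$ and has norm at most $2\delta$, so the last two conditions in (4) persist. Moreover, $\tau=\sigma$ on $S_0$ and $\tau_{t_j}=\sigma_{\bar t}+\delta u_j$. For $S:=S_0\cup\{t_1,\dots,t_{2k}\}$, the set $\operatorname{cone}\tau(S)$ is thus contained in $L$ and contains every $u_j$. □

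**LEMMA 3.2** *Let $\tau$ be as in Lemma 3.1 and let $\{z_j\}$ be a dense sequence in $B$. Arbitrarily close to $\tau$ there is $\tau^*\in\mathcal R$ with $L\subset N(\tau^*)$ and $\{z_j\}\subset Y_{\tau^*}$. If $\{z_j\}\subset\operatorname{ri}B$, we can take $\tau^*\in\mathcal H$.*

*Proof* Apply Lemma 2.1(i) to $U\setminus S$ and put $\tau^*:=\tau+\eta\sum_j2^{-j}\varphi_jz_j$, with $\eta>0$ small. This system takes values in $C$. It agrees with $\tau$ on $S$, so $L\subset N(\tau^*)$. Since $\tau_{t_j}\in L$, we have $q(\tau^*_{t_j})=z_j$. By Lemma 2.2(ii), $\tau^*\in\mathcal R$. If $\{z_j\}\subset\operatorname{ri}B$, all its rows belong to the convex cone $L\cup\operatorname{ri}C$. □

Applying both lemmas to the null system shows that $\mathcal R\neq\emptyset$.

**THEOREM 3.3** *The set $\mathcal G$ is open in $\mathcal R$, and $\mathcal G\cup\mathcal H$ is a dense $G_\delta$ subset of $\mathcal R$. For every non-trivial $c$ the following statements hold:*

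*(i) If $\sigma\in\mathcal G$, then strong duality holds.*

*(ii) If $\sigma\in\mathcal H$, then either $D$ is inconsistent, or its value is $v(c)$ and is not attained.*

*(iii) Strong duality holds on a dense subset of $\mathcal R$. In particular, $\mathcal S_c$ is dense.*

*(iv) The interior of $\mathcal S_c$ in $\mathcal R$ is $\mathcal G$, and $\mathcal S_c\setminus\mathcal G$ is meagre.*

*Proof* The set $\mathcal G$ is open because $\operatorname{acc}T$ is compact and $L$ is closed. A system $\sigma\in\mathcal R$ belongs to $\mathcal H$ if and only if the compact set $\sigma(T)$ avoids each of the closed sets $\{z\in C\setminus\operatorname{ri}C\mid s(z)\ge1/m\}$, $m\in\mathbb N$. So $\mathcal H$ is a $G_\delta$ set. Lemmas 2.3(ii), 3.1 and 3.2 give

$$\mathcal R\setminus\mathcal G\subset\operatorname{cl}\mathcal H,\tag{5}$$

and the first assertion follows.

(i) This is a consequence of Lemma 2.3(i).

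(ii) Let $\alpha$ be the value of a dual feasible solution. Then $(c,\alpha)\in N(\sigma)\subset L\cup\operatorname{ri}C$. As $c'x$ is not constant on $F$, we get $(c,\alpha)\in\operatorname{ri}C$. The half-open segment from $(c,\alpha)$ to $\hat c$ lies in $\operatorname{ri}C\subset K(\sigma)$, so $v^D(\sigma,c)=v(c)$ by (2). This value is not attained, since $\hat c\notin N(\sigma)$ by (3).

(iii) By (i), it suffices to approximate $\sigma\in\mathcal R\setminus\mathcal G$. Use Lemmas 2.3(ii), 3.1 and 3.2 with $z_1=q(\hat c)$. Then $K(\tau^*)$ contains $L$ and $q(\hat c)$, and hence $\hat c$.

(iv) We have $\mathcal G\subset\mathcal S_c\subset\mathcal R\setminus\mathcal H$. Now use (5) and the first assertion. □

*Example 3.4* Let $T$ be the unit circle in $\mathbb R^2$ and $c=(1,0)$. For $\varepsilon\ge0$ consider the system

$$t_1x_1+t_2x_2\ge-|t_1|-\varepsilon t_1^2,\qquad t\in T.$$

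The indices $(0,\pm1)$ give $x_2=0$, and the others give $|x_1|\le1+\varepsilon|t_1|$ for all $t_1\ne0$. Thus $F=[-1,1]\times\{0\}$ and $v(c)=-1$ for every $\varepsilon$. For $\varepsilon=0$, the unit mass at $(1,0)$ solves $D$. For $\varepsilon>0$ the system belongs to $\mathcal H$. The multipliers $1/t_1$ at $t$ and $t_2/t_1$ at $(0,-1)$, where $t_1,t_2>0$, have value $-1-\varepsilon t_1$, but no dual solution has value $-1$.

In this example the multipliers grow like the reciprocal of the error. The next result shows that, outside $\mathcal G$, they typically obey no prescribed bound.

**THEOREM 3.5** *Let $c$ be non-trivial, and let $\{\delta_m\}$ be any sequence of positive numbers tending to zero. A typical $\sigma\in\mathcal R$ either belongs to $\mathcal G$ or has the following property for infinitely many $m$: every dual feasible $\lambda$ with value at least $v(c)-\delta_m$ satisfies $\|\lambda\|_1>m$.*

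*Proof* Let $\mathcal O_m$ be the set of all systems $\sigma$ for which the compact sets

$$\{c\}\times[v(c)-\delta_m,v(c)]\qquad\text{and}\qquad m\operatorname{conv}(\sigma(T)\cup\{0\})$$

are disjoint. It is open in the space of all systems. By weak duality, the elements of $\mathcal O_m\cap\mathcal R$ have the stated property for $m$.

Given $\sigma\in\mathcal R\setminus\mathcal G$, take a nearby $\tau$ as in Lemma 3.1. By (3), the closed cone $L+\operatorname{cone}B_0$ does not contain $\hat c$. Hence $\tau\in\mathcal O_m$ for all large $m$. By Lemma 3.2, $\tau\in\operatorname{cl}\mathcal R$. Thus $\mathcal G\cup\bigcup_{m\ge j}(\mathcal O_m\cap\mathcal R)$ is open and dense in $\mathcal R$ for each $j$, and it remains to intersect over $j$. □

## 4 The role of the index set

By Theorem 3.3, the category of $\mathcal S_c$ is determined by the open set $\mathcal G$. We now find when $\mathcal G$ is dense and when it is empty.

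**THEOREM 4.1** *The set $\mathcal G$ is dense in $\mathcal R$ if and only if both of the following conditions hold:*

*(A) $\dim F=n$, or $\operatorname{iso}T$ is dense in $T$.*

*(B) $F$ is nearly polyhedral, or $\operatorname{acc}T$ is perfect.*

*For each non-trivial $c$, these conditions hold if and only if dual solvability is generic in $\mathcal R$, and also if and only if it is typical in $\mathcal R$.*

*Proof* The last sentence follows from the first, Theorem 3.3(iv) and Lemma 2.2(i).

*Sufficiency.* Let $\sigma\in\mathcal R\setminus\mathcal G$ and $\eta>0$. Take $\tau$, $S$ and $U$ as in Lemma 3.1, with $\|\tau-\sigma\|<\eta$.

We first move the equations to isolated indices. If $k=0$, then $L=\{0\}$ and we may take $S=\emptyset$. If $k>0$, then by (A) every neighbourhood of a non-isolated point contains infinitely many isolated points. In either case we can choose distinct isolated points $t^*$, $t\in S$, with $\|\tau_{t^*}-\tau_t\|<\eta$, taking $t^*=t$ if $t$ is isolated. Let $S^*$ be the set of these points.

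Next we find a continuous map $h:T\to B$ with

$$E\subset\operatorname{cl}h(U\setminus S^*).$$

If $\operatorname{acc}T$ is perfect, it is given by Lemma 2.1(ii). Otherwise $F$ is nearly polyhedral, so there is a convergent sequence $z_j\to z$ in $E$ whose terms are dense in $E$. We then apply Lemma 2.1(i) to $U\setminus S^*$ and put $h:=z+\sum_j\varphi_j(z_j-z)$.

Define

$$\sigma^*_{t^*}:=\tau_t\quad(t\in S),\qquad\sigma^*_t:=\tau_t+\eta h(t)\quad(t\notin S^*).$$

This map is continuous, takes values in $C$, and satisfies $\|\sigma^*-\sigma\|=O(\eta)$. We have $L\subset N(\sigma^*)$, and $q(\sigma^*_t)=h(t)$ for $t\in U\setminus S^*$. By Lemma 2.2(ii), $\sigma^*\in\mathcal R$. Since $s(\sigma^*_t)\ge\eta$ outside $S^*$, we get $\sigma^*\in\mathcal G$.

*Necessity.* Let $A\subset T$ be closed and let $\bar t\in(\operatorname{acc}T)\setminus A$. The set

$$\mathcal U_A:=\{\sigma\in\mathcal R\mid\sigma(A)\subset\operatorname{ri}C\}$$

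is open in $\mathcal R$. It is also non-empty. Indeed, let $\varphi:T\to[0,1]$ be continuous with $\varphi(\bar t)=0$ and $\varphi=1$ on $A$. By Lemmas 3.1 and 3.2, the system $\varphi w$ is a limit of elements of $\mathcal R$, and those sufficiently close to it belong to $\mathcal U_A$.

Suppose that (A) fails, and take $A:=\operatorname{cl}\operatorname{iso}T\ne T$. If $\sigma\in\mathcal U_A\cap\mathcal G$, then $T_\sigma=\emptyset$. By Lemma 2.3(i), $L=\{0\}$, contrary to $\dim F<n$.

Suppose that (B) fails. Let $\bar t$ be isolated in $\operatorname{acc}T$, and take $A:=(\operatorname{acc}T)\setminus\{\bar t\}$. If $\sigma\in\mathcal U_A\cap\mathcal G$, then Lemmas 2.3(i) and 2.1(iii) give

$$\operatorname{acc}E\subset\operatorname{acc}Y_\sigma\subset q(\sigma(\operatorname{acc}T))\subset\operatorname{ri}B\cup\{q(\sigma_{\bar t})\}.$$

As $B$ is not a singleton, $E\cap\operatorname{ri}B=\emptyset$. So $E$ has at most one accumulation point, a contradiction.

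In both cases $\mathcal G$ misses a non-empty open subset of $\mathcal R$. □

**THEOREM 4.2** *The set $\mathcal G$ is non-empty if and only if both of the following conditions hold:*

*(A′) $\dim F=n$, or $T$ has at least $n-\dim F+1$ isolated points.*

*(B′) There is a continuous map $h:T\to B$ such that $E\setminus h(T)$ is finite.*

*For each non-trivial $c$, the set $\mathcal S_c$ is meagre in $\mathcal R$ if and only if (A′) or (B′) fails. In that case, a typical representation of $F$ has an unsolvable dual for all non-trivial objectives simultaneously.*

*Proof* The last two sentences follow from the first, Theorem 3.3 and Lemma 2.2(i).

Let $\sigma\in\mathcal G$. By Lemma 2.3(i), the rows with isolated indices in $T_\sigma$ generate $L$ as a cone. If $k>0$, this requires at least $k+1$ vectors, which gives (A′). For (B′), take $h=q\circ\sigma$ outside $T_\sigma$ and $h=w$ on $T_\sigma$.

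Conversely, let $S$ consist of $k+1$ isolated points if $k>0$, and let $S=\emptyset$ if $k=0$. We claim that some continuous $g:T\to B$ satisfies $E\subset g(T\setminus S)$. If $\operatorname{acc}T$ is perfect, this follows from Lemma 2.1(ii).

Otherwise, some $\bar t\in\operatorname{acc}T$ has a compact neighbourhood containing no other point of $\operatorname{acc}T$. Choose distinct isolated points $t_j\notin S$ in this neighbourhood; necessarily $t_j\to\bar t$. Let $h$ be as in (B′), and write $E\setminus h(T\setminus S)=\{z_1,\dots,z_m\}$. Put $g(t_j):=z_j$ for $j\le m$, $g(t_j):=h(t_{j-m})$ for $j>m$, and $g:=h$ elsewhere. Since the $t_j$ are isolated and $g(t_j)-h(t_j)\to0$, the map $g$ is continuous. This proves the claim.

Let $\sigma=g$ outside $S$, and assign to the points of $S$ vectors generating $L$ as a cone. By Lemma 2.2(ii), $\sigma\in\mathcal R$, and clearly $\sigma\in\mathcal G$. □

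The first corollary covers the usual index sets, such as intervals, boxes and spheres.

**COROLLARY 4.3** *Let $T$ have no isolated points and let $c$ be non-trivial. If $\dim F=n$, dual solvability is generic in $\mathcal R$. If $\dim F<n$, the set $\mathcal S_c$ is dense and meagre in $\mathcal R$.*

*Proof* Condition (B) holds, and both (A) and (A′) reduce to $\dim F=n$. □

So the perturbed systems in Example 3.4 show the typical behaviour of the representations of a segment.

**COROLLARY 4.4** *Dual solvability is generic in $\mathcal R$ for every non-empty closed convex set $F\subset\mathbb R^n$ and every non-trivial $c$ if and only if $\operatorname{iso}T$ is dense in $T$ and $\operatorname{acc}T$ is perfect. Up to homeomorphism, the only infinite compact subset of $\mathbb R$ with this property is the set $T_P$ formed by the Cantor ternary set and the midpoints of its deleted intervals.*

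*Proof* The conditions are sufficient by Theorem 4.1. They are necessary by the same theorem, applied to a segment and to the unit ball. The set $T_P$ satisfies them.

If $T\subset\mathbb R$ satisfies them, then it contains no interval. So $T$ is zero-dimensional and $\operatorname{acc}T$ is a Cantor set. Pełczyński [13] proved that all zero-dimensional compact metric spaces whose isolated points are dense, and whose derived set is a Cantor set, are homeomorphic. □

Table 1 describes dual solvability for three feasible sets in $\mathbb R^2$ and any non-trivial objective. "Neither" means that $\mathcal S_c$ is neither residual nor meagre. The last row is justified in Section 5.

| Index set | Polygon | Disc | Segment |
|---|---|---|---|
| $[0,1]$ | generic | generic | meagre |
| $[0,1]\cup\{2,3\}$ | generic | generic | neither |
| $\{0\}\cup\{1/m : m\in\mathbb N\}$ | generic | meagre | generic |
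| $T_P$ | generic | generic | generic |
| Any infinite set, bounded data | generic | meagre | generic |

Table 1

The property studied in [9] also requires the optimal sets to be bounded. By [9, Theorem 3.3(i)], it holds if and only if $c$ is an interior point of $\operatorname{cone}a(T)$ and the Slater condition holds, i.e., some point satisfies all the constraints strictly. This is impossible if $\dim F<n$. For convex bodies we get the following criterion.

**COROLLARY 4.5** *Let $F$ be compact with non-empty interior, and let $c\in\mathbb R^n$. Primal-dual solvability with bounded optimal sets is generic in $\mathcal R$ if and only if (B) holds.*

*Proof* Here $L=\{0\}$, and (1) gives $\operatorname{cone}a(T)=\mathbb R^n$ for every $\sigma\in\mathcal R$. The Slater systems in $\mathcal R$ are those without null rows, and they form an open subset of $\mathcal G$. This subset is dense in $\mathcal G$, because the finitely many null rows of $\sigma\in\mathcal G$ have isolated indices and can be replaced by $\eta e$. Now apply Theorem 4.1. □

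Finally, the density statement in Theorem 3.3(iii) cannot always be made uniform in the objective.

**THEOREM 4.6** *The FM systems are dense in $\mathcal R$ if and only if $\operatorname{ext}B$ is countable or $\operatorname{acc}T$ is perfect.*

*Proof* For sufficiency it is enough, by Lemma 2.3, to approximate a system $\tau$ as in Lemma 3.1. If $\operatorname{ext}B$ is countable, include it in the sequence $\{z_j\}$ of Lemma 3.2. If $\operatorname{acc}T$ is perfect, it meets $U\setminus S$. Take $X\subset U\setminus S$ and $h$ as in Lemma 2.1(ii), and consider $\tau+\eta\varphi h$, where $\varphi:T\to[0,1]$ is continuous, vanishes on $S$ and equals 1 on $X$. In both cases the resulting system is FM by Lemma 2.2(ii).

Conversely, suppose that $\operatorname{ext}B$ is uncountable and $\bar t$ is isolated in $\operatorname{acc}T$. Let $\mathcal U_A$, with $A=(\operatorname{acc}T)\setminus\{\bar t\}$, be the non-empty open set from the proof of Theorem 4.1. For $\sigma\in\mathcal U_A$, the closed set $X:=\sigma^{-1}(C\setminus\operatorname{ri}C)$ meets $\operatorname{acc}T$ at most in $\bar t$. By Lemma 2.1(iii), $\sigma(X)$ has at most one accumulation point, so it is countable. Thus $Y_\sigma\setminus\operatorname{ri}B$ is countable and cannot contain $\operatorname{ext}B$. By Lemma 2.2(iii), $\sigma$ is not FM. □

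## 5 Bounded data

We now turn to the setting of [9, Example 4.3]. Let $T$ be an arbitrary infinite set, and let $\mathcal R_b$ be the space of bounded maps $\sigma:T\to\mathbb R^{n+1}$ with solution set $F$, with the uniform norm. The problem $D$ and the sets $K(\sigma)$, $T_\sigma$ and $Y_\sigma$ are defined as before, and (1) and (2) remain valid. Put

$$C_0:=L+\operatorname{cone}(\operatorname{iso}E\cup\{e\}).$$

**THEOREM 5.1** *A typical $\sigma\in\mathcal R_b$ satisfies*

$$K(\sigma)=C_0\cup\operatorname{ri}C.$$

*Let $c$ be non-trivial. If $\hat c\in C_0$, strong duality is generic in $\mathcal R_b$. Otherwise, it holds only on a meagre subset of $\mathcal R_b$.*

*Proof* Let $\beta T$ be the Stone–Čech compactification of the discrete space $T$. The continuous extension $\sigma\mapsto\tilde\sigma$ is an isometry from $\mathcal R_b$ onto the space $\mathcal R$ for the index set $\beta T$. In particular, $\mathcal R_b$ is a non-empty Baire space.

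The isolated points of $\beta T$ form the dense set $T$, and $\beta T\setminus T$ is perfect. By Theorem 4.1, the set $\mathcal G_b:=\{\sigma\mid\tilde\sigma\in\mathcal G\}$ is open and dense in $\mathcal R_b$. By Lemmas 2.2(ii) and 2.3(i), a bounded map $\sigma:T\to C$ belongs to $\mathcal G_b$ if and only if

$$T_\sigma\text{ is finite},\qquad\operatorname{cone}\sigma(T_\sigma)=L,\qquad\inf_{t\notin T_\sigma}s(\sigma_t)>0,\qquad E\subset\operatorname{cl}Y_\sigma.\tag{6}$$

*Step 1: for each $z\in\operatorname{iso}E$, generically $L\cup\{z\}\subset K(\sigma)$.* If $z=q(e)$, this holds throughout $\mathcal G_b$. Otherwise consider the open set

$$\mathcal V_z:=\{\sigma\in\mathcal G_b\mid\tilde\sigma(\beta T\setminus T)\cap(L+\mathbb R_+z)=\emptyset\}.$$

For $\sigma\in\mathcal V_z$, Lemma 2.3(i) gives $z=q(\tilde\sigma_t)$ for some $t\in\beta T$, and necessarily $t\in T$. Hence $L\cup\{z\}\subset K(\sigma)$.

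To see that $\mathcal V_z$ is dense, let $\sigma\in\mathcal G_b$ and $0<\varepsilon<\min\{1,\operatorname{dist}(z,E\setminus\{z\})\}$. By (6), the set

$$X:=\{t\notin T_\sigma\mid\|q(\sigma_t)-z\|<\varepsilon\}$$

contains some index $t_0$. Keeping $\ell(\sigma_t)$ and $s(\sigma_t)$ unchanged, replace $q(\sigma_t)$ by $z$ for $t=t_0$, and by $(1-\varepsilon)z+\varepsilon q(e)$ for $t\in X\setminus\{t_0\}$. This perturbation has size $O(\varepsilon)$. It preserves (6), since the points of $E\setminus\{z\}$ are at distance greater than $\varepsilon$ from $z$. Outside the finite set $T_\sigma\cup\{t_0\}$, the new values of $q$ stay away from $z$. So the new system belongs to $\mathcal V_z$.

*Step 2: for each $t\in T$, typically $\sigma_t\in\Omega:=L\cup\operatorname{ri}C\cup q^{-1}(\operatorname{iso}E)$.* Since $\operatorname{iso}E=E\setminus\operatorname{acc}E$, the set $\Omega$ is a $G_\delta$ subset of $C$. So it suffices to prove density.

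Let $\sigma\in\mathcal G_b$ with $\sigma_t\notin\Omega$, and let $Y$ be the closure of the set $Y_\sigma$ computed without the index $t$. By (6), $E\setminus Y$ is an open subset of $E$ contained in $\{q(\sigma_t)\}$. It is empty, because $q(\sigma_t)\notin\operatorname{iso}E$. Therefore (6) is preserved when $\sigma_t$ is replaced by $\sigma_t+\varepsilon w\in\operatorname{ri}C$.

*Step 3: typically $\sigma(T)\subset\Omega$.* Given $\sigma\in\mathcal R_b$, choose a countable set $T_1\subset T$ such that $\sigma(T_1)$ is dense in $\sigma(T)$. Add $\varepsilon w$ to all the rows with index outside $T_1$. The resulting system $\sigma^*$ belongs to $\mathcal R_b$, since the rows indexed by $T_1$ already determine $F$.

Choose $r>0$ so that $\operatorname{ri}C$ contains the open ball with centre $w$ and radius $r$ in the linear span of $C$. Every element of $\mathcal R_b$ at distance less than $\varepsilon r$ from $\sigma^*$ has all its rows outside $T_1$ in $\operatorname{ri}C$. By Step 2, applied to the countably many $t\in T_1$, the required inclusion is typical in this neighbourhood of $\sigma^*$.

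The union of such neighbourhoods is open and dense. By the Banach category theorem [11, Theorem 8.29], a property which is typical in each member of a family of open sets is typical in their union. This proves Step 3.

The set $\operatorname{iso}E$ is countable, so Step 1 and (1) show that typically $C_0\cup\operatorname{ri}C\subset K(\sigma)$. Step 3 gives the reverse inclusion, because $C_0\cup\operatorname{ri}C$ is a convex cone containing $\Omega$ and $e$.

If $\hat c\in C_0$, only finitely many points of $\operatorname{iso}E$ are needed to represent it, and Step 1 gives strong duality on an open dense set. If $\hat c\notin C_0$, then typically $\hat c\notin K(\sigma)$, by (3). □

For a polyhedron, as in [9, Example 4.3], we have $C_0=C$, and strong duality is generic. For a disc we have $C_0=\mathbb R_+e\subset\{0\}\cup\operatorname{ri}C$, and the proof of Theorem 3.3(ii) shows that the dual is typically unsolvable. This gives the last row of Table 1.

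By Theorem 3.3, a typical continuous representation never has a finite positive duality gap for a non-trivial objective. With bounded data, such a gap can be the rule.

*Example 5.2* Let $c=(1,1,0)$, and let $F\subset\mathbb R^3$ be the solution set of

$$x_1\ge0,\qquad x_2\ge0,\qquad x_1+x_2+2rx_3\ge1-r^2,\ \ r\in[0,1].$$

This continuous system has the Slater point $(1,1,0)$. So $L=\{0\}$ and, by Lemma 2.3(i), $C$ is generated by

$$e,\qquad(1,0,0,0),\qquad(0,1,0,0),\qquad y_r:=(1,1,2r,1-r^2),\ \ r\in[0,1].$$

At the point $x^r:=\big(\tfrac{1+r^2}2,\tfrac{1+r^2}2,-r\big)$, the constraint $y_\rho$ has slack $(r-\rho)^2$. Thus $x^r\in F$, and $y_r$ is the only generator active there, so $y_r$ spans an extreme ray of $C$. The points $(0,2,0)$ and $(2,0,0)$ show the same for the two sign constraints.

Hence $E$ consists of the arc $\{q(y_r)\mid r\in[0,1]\}$, two isolated points given by the sign constraints, and possibly $q(e)$. It follows that

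$$C_0=\operatorname{cone}\{(1,0,0,0),\,(0,1,0,0),\,e\}.$$

The third coordinate is non-negative and not identically zero on $C$, so it is positive on $\operatorname{ri}C$. Therefore $(c,\alpha)\in C_0\cup\operatorname{ri}C$ if and only if $\alpha\le0$. On the other hand, $v(c)=1$ is attained at $x^0$.

By Theorem 5.1, for every infinite set $T$ and a typical $\sigma\in\mathcal R_b$, both $P$ and $D$ are solvable, with optimal values 1 and 0.

We close by noting that, for continuous data, the obstructions of Section 4 come from fixing the whole feasible set. Let $\sigma\in\mathcal R$, let $c$ be non-trivial, and suppose that $P$ is solvable. For $\varepsilon>0$, the system $\sigma+\varepsilon\hat c$ reads

$$a_t'x-b_t+\varepsilon\,(c'x-v(c))\ge0,\qquad t\in T.$$

Every optimal solution of $P$ satisfies it, and each of its solutions with $c'x\le v(c)$ belongs to $F$. So the optimal set and the optimal value are unchanged. Moreover, $\bar x$ is a Slater point, so the dual is solvable. Thus, for such problems and on every $T$, the Slater condition can be reached by arbitrarily small perturbations which keep the objective, the optimal value and the optimal set.
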